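\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{\bfseries Def.}
\newtheorem{assumption}{\bfseries Assumption}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{corollary}{\bfseries Corollary}

\newcommand{\vn}[1]{\langle #1\rangle}
\newcommand{\zm}{\zeta_{\max}}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf A Short Proof of Practical Synchronization\\
under Small-Talk Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Voland, Schmidtke, Liu
and Stursberg on heterogeneous Li\'enard oscillators coupled by periodic
global updates and faster local ones. The setting is theirs: a connected
undirected graph, a small coupling gain, a sub-network whose Laplacian
block has constant row sums, and a Lyapunov function with quadratic
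bounds on a tube around the synchronized orbit. Trajectories starting
near this orbit with small disagreement stay in the tube if the update
intervals satisfy explicit inequalities. The proof uses one majorant for
a linear equation and one Lyapunov inequality, and it needs weaker
conditions than the original. The original theorem follows once a
summation index is corrected. Without that correction it follows in all
but one degenerate case, in which it is false.
\end{abstract}

\section{INTRODUCTION}

Oscillators with different dynamics can be kept close to a common
periodic motion by coupling them. For strong continuous coupling, this
motion is governed by an average of the individual vector fields
\cite{lee}. Tanwani and Shim \cite{tanwani21} used singular perturbation
to obtain practical synchronization when the coupling acts only at
sufficiently frequent instants, and switching graphs are treated in
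\cite{tanwani25}. Voland, Schmidtke, Liu and Stursberg \cite{voland}
added faster updates within a sub-network, which they call
\emph{small-talk}. Their main theorem states conditions on the two update
intervals under which trajectories remain in a prescribed tube around the
synchronized orbit.

The proof in \cite{voland}, which appears to be the only one available,
rests on five lemmas. It obtains the spectrum of the local update from a
Cholesky factorization, the law of inertia and eigenvalue interlacing. It
then differentiates two block norms of the disagreement, applies a
generalized Gr\"onwall inequality \cite{chandra}, and treats the block
norms of the global update by the Schur--Cohn criterion. The lemma for
this last step, \cite[Lemma~5]{voland}, fails on a ring of twelve nodes.

The present paper proves the theorem, in the same setting, without these
tools. The eigenspaces of the local update are written down directly. The
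equation of the disagreement is linear along a given trajectory, so its
Picard iterates can be majorized and no norm has to be differentiated.
The global update is estimated in the Euclidean norm, which removes the
need for the failing lemma. One linear inequality for the Lyapunov
function then shows that the boundary of the tube cannot be crossed. The
result contains the theorem of \cite{voland} with a summation index
corrected, as well as the stronger statement at which the proof in
\cite{voland} aims. The distinction matters, because the printed
condition can hold only for a disagreement bound of zero.

The coordinates, the comparison matrices, the induction over update
periods and the use of a perturbed Lyapunov function are taken from
\cite{voland}, which builds on \cite{tanwani21}. Majorizing Picard
iterates is classical, and vector-valued norms go back to Kantorovich,
see \cite{deutsch}. The Lyapunov techniques are standard \cite{khalil}.
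The contribution is the shorter argument and the weaker conditions that it
needs. No result of \cite{voland} is used.

Section~\ref{s:model} describes the network, and Sec.~\ref{s:main}
contains the theorem and its proof. Section~\ref{s:example} gives an
example showing that the corrections are necessary, and
Sec.~\ref{s:conclusion} concludes.

\section{NETWORK DYNAMICS WITH REGULAR AND SMALL-TALK UPDATES}
\label{s:model}

The model of \cite{voland} consists of $N\ge2$ oscillators:
\begin{equation}\label{eq:dyn}
\begin{aligned}
\dot\omega_i&=\xi_i-\omega_i,\\
\dot\xi_i&=(1-f_i(\omega_i))(\xi_i-\omega_i)-g_i(\omega_i)
=:\phi_i(\omega_i,\xi_i),
\end{aligned}
\end{equation}
where $f_i$ and $g_i$ are taken to be locally Lipschitz. The
\emph{averaged dynamics} is the planar system \eqref{eq:dyn} with
$\frac1N\sum_i f_i$ and $\frac1N\sum_i g_i$ in place of $f_i$ and $g_i$.

Let $L$ be the Laplacian of a connected undirected graph on the
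oscillators, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$,
and fix a gain $0<\varphi<1/\lambda_N$. Small-talk takes place in
$\mathcal N_1=\{1,\dots,N_1\}$. As in \cite{voland}, the corresponding
principal block $L_{11}$ of $L$ is assumed to have constant row sums. Put:
\[
P=I_{N_1}-\tfrac1{N_1}1_{N_1}1_{N_1}^T,\qquad
\hat L=\diag(PL_{11},0)\in\mathbb R^{N\times N}.
\]
Let $\Delta T=\mu\tau$ with $\tau>0$ and an integer $\mu\ge1$, and let
$t_{g,k}=t_0+k\Delta T$. The regular and the small-talk updates leave
$\omega$ unchanged and act on $\xi$ by:
\begin{equation}\label{eq:updates}
\begin{aligned}
\xi^+&=(I-\varphi L)\xi&&\text{at }t_{g,k},\\
\xi^+&=(I-\varphi\hat L)\xi&&\text{at }t_{g,k}+m\tau,\ 1\le m<\mu.
\end{aligned}
\end{equation}
The state at an update time, including $t_0$, always means the state
after the update. Norms are Euclidean or induced Euclidean, and
inequalities between vectors or matrices are entrywise.

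\begin{definition}{(Problem Definition)}
For a given tube around the synchronized orbit, find conditions on
$\tau$, $\mu$ and the initial state under which the solution of
\eqref{eq:dyn}, \eqref{eq:updates} never leaves the tube.
\end{definition}

\section{PRACTICAL SYNCHRONIZATION BY MAJORIZATION}
\label{s:main}

\subsection{Transformation of the Flow and the Updates}

Let the columns of $R\in\mathbb R^{N\times(N-1)}$ be an orthonormal basis
of $1_N^\perp$. Write $\xi=s1_N+R\zeta$, with average $s$ and
disagreement $\zeta$, and let $x=(\omega,s)$. Since $\phi_i$ is affine in
$\xi_i$, the flow is affine in $\zeta$:
\begin{equation}\label{eq:flow}
\dot x=F_0(x)+G(x)\zeta,\qquad \dot\zeta=M(x)\zeta+h(x).
\end{equation}
With $D=I-\diag(f_i(\omega_i))$ and $\Phi=(\phi_i(\omega_i,s))_{i}$, the
coefficients are $M=R^TDR$, $h=R^T\Phi$ and:
\[
F_0=\begin{bmatrix}s1_N-\omega\\ \frac1N1_N^T\Phi\end{bmatrix},\qquad
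G=\begin{bmatrix}R\\ \frac1N1_N^TDR\end{bmatrix}.
\]

The space $1_N^\perp$ is the orthogonal sum of:
\begin{align*}
\mathcal S&=\{v\in1_N^\perp: v\text{ vanishes outside }\mathcal N_1\},\\
\mathcal U&=\{v\in1_N^\perp: v\text{ is constant on }\mathcal N_1\}.
\end{align*}
Choose an orthogonal matrix $[V_s,V_u]$ such that the columns of $RV_s$
span $\mathcal S$ and those of $RV_u$ span $\mathcal U$.

\begin{lemma}\label{l:jumps}
Both updates preserve $x$. They multiply $\zeta$ by
$\Lambda_g=I-\varphi R^TLR$ and $\Lambda_l=I-\varphi R^T\hat LR$,
respectively. Moreover, $\|\Lambda_g\|=1-\varphi\lambda_2$ and:
\[
[V_s,V_u]^T\Lambda_l[V_s,V_u]=\diag(J_s,I),
\]
where $J_s=V_s^T\Lambda_gV_s$ has its eigenvalues in $(0,1)$.
\end{lemma}

\begin{proof}
The range of $\hat L$ lies in $\mathcal S$. Since $PL_{11}1_{N_1}=0$, its
kernel contains $1_N$ and $\mathcal U$. Thus $L$ and $\hat L$ both have
zero row and column sums, which gives the update rules. The block form
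follows because $v^T\hat Lw=v^TLw$ for $v,w\in\mathcal S$. Finally,
$\Lambda_g$ is symmetric with eigenvalues $1-\varphi\lambda_i\in(0,1)$,
$i\ge2$.
\end{proof}

Hence $V_s$ and $V_u$ give the eigenspace splitting used in
\cite{voland}.

\subsection{Constants on the Tube}

For a periodic orbit $\mathcal A_0$ of the averaged dynamics, the
synchronized orbit is:
\[
\mathcal A=\{(\chi1_N,s):(\chi,s)\in\mathcal A_0\}.
\]
Let $d(x)$ be the distance from $x$ to $\mathcal A$, and let
$\Omega=\{x:d(x)\le r\}$ with $r>0$. The theorem of \cite{voland} is
stated in terms of the following data.

\begin{assumption}\label{a:V}
A $C^1$ function $V$ and constants $k_1,\dots,k_4>0$ satisfy on $\Omega$:
\begin{equation}\label{eq:V}
\begin{gathered}
k_1d^2\le V\le k_2d^2,\\
\nabla V^TF_0\le-k_3d^2,\qquad \|\nabla V\|\le k_4d.
\end{gathered}
\end{equation}
\end{assumption}

In \cite{voland}, these data are obtained from exponential stability of
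$\mathcal A_0$ and the converse theorem of \cite{hauser}. The proof below
works for any $V$ satisfying \eqref{eq:V}. For completeness, the Appendix
constructs one directly:

\begin{lemma}\label{l:V}
If all $f_i,g_i$ are $C^1$ and $\mathcal A_0$ is locally exponentially
stable, then Assumption~\ref{a:V} holds for all sufficiently small $r$.
\end{lemma}

For a vector $\zeta$ and a square matrix $H$ of size $N-1$, define:
\[
\vn\zeta=\begin{bmatrix}\|V_s^T\zeta\|\\ \|V_u^T\zeta\|\end{bmatrix},
\qquad
\vn H=\big[\,\|V_i^THV_j\|\,\big]_{i,j\in\{s,u\}},
\]
where an empty block has norm zero. The map $\zeta\mapsto\vn\zeta$ obeys
the triangle inequality, and:
\begin{equation}\label{eq:rules}
\|\vn\zeta\|=\|\zeta\|,\qquad \vn{H\zeta}\le\vn H\vn\zeta.
\end{equation}
By Lemma~\ref{l:jumps}, $\vn{\Lambda_l}\le\Gamma_l:=\diag(\|J_s\|,1)$.
Fix any $A\in\mathbb R^{2\times2}$ and $B\in\mathbb R^2$ with:
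\begin{equation}\label{eq:AB}
\vn{M(x)}\le A,\quad \vn{h(x)}\le B\quad\text{for all }x\in\Omega.
\end{equation}
Since $M$ is symmetric, the norms of its diagonal blocks are their
spectral radii, so the matrices $A,B$ of \cite{voland} are such a choice.
Finally, put:
\begin{gather*}
r_0=\sqrt{k_1/k_2}\;r,\quad \ell=\max_\Omega\|G\|,\quad
b=\int_0^\tau e^{A\sigma}B\,d\sigma,\\
\tilde A_m=(e^{A\tau}\Gamma_l)^{m-1}e^{A\tau},\quad
\tilde B_m=\sum_{j=1}^{m}(e^{A\tau}\Gamma_l)^{j-1}b.
\end{gather*}
If $A$ is invertible, then $b=A^{-1}(e^{A\tau}-I)B$.

\subsection{Joint Evolution of $x(t)$ and $\zeta(t)$}

\begin{theorem}\label{t:main}
In the setting of Sec.~\ref{s:model}, let Assumption~\ref{a:V} hold. Let
$\gamma\ge\|\Lambda_g\|$ and $0\le\zm\le k_3r_0/(k_4\ell)$ satisfy:
\begin{equation}\label{eq:cond}
\gamma\|\tilde A_m\|\zm+\|\tilde B_m\|\le\zm,\quad m=1,\dots,\mu.
\end{equation}
If $d(x(t_0))\le r_0$ and $\|\zeta(t_0)\|\le\gamma\zm$, then the solution
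exists for all $t\ge t_0$ and satisfies:
\begin{equation}\label{eq:claim}
d(x(t))\le r,\qquad \|\zeta(t)\|\le\zm.
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that $d(x(t_0))<r_0$. Consider any interval $[t_0,T]$ on
which the solution exists and $x(t)\in\Omega$. All estimates of the
solution below refer to this interval.

\emph{The disagreement.} Let $t'$ be an update time, and let $y$ solve
$\dot y=Ay+B$ with $y(t')=\vn{\zeta(t')}$. Since $A,B\ge0$, the function
$y$ is non-negative and non-decreasing for $t\ge t'$. Until the next
update, $\zeta$ solves the linear equation in \eqref{eq:flow}, with $M,h$
evaluated along $x(t)$. It is therefore the limit of the Picard iterates:
\[
\zeta^{(0)}=0,\qquad
\zeta^{(n+1)}(t)=\zeta(t')+\int_{t'}^t(M\zeta^{(n)}+h).
\]
If $\vn{\zeta^{(n)}}\le y$, then \eqref{eq:rules} and \eqref{eq:AB} give
$\vn{\zeta^{(n+1)}(t)}\le y(t')+\int_{t'}^t(Ay+B)=y(t)$. Hence, for
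$t'\le t<t'+\tau$:
\[
\vn{\zeta(t)}\le y(t'+\tau)=e^{A\tau}\vn{\zeta(t')}+b.
\]
At a small-talk update, $\vn{\zeta^+}\le\Gamma_l\vn\zeta$. Alternating
these two bounds shows that, on the $m$-th interval of length $\tau$
after $t_{g,k}$, with $1\le m\le\mu$:
\[
\vn{\zeta(t)}\le\tilde A_m\vn{\zeta(t_{g,k})}+\tilde B_m.
\]
If $\|\zeta(t_{g,k})\|\le\gamma\zm$, then \eqref{eq:cond} gives
$\|\zeta\|\le\zm$ until the next regular update. That update restores
$\|\zeta\|\le\|\Lambda_g\|\zm\le\gamma\zm$. By induction on $k$,
$\|\zeta\|\le\zm$ on $[t_0,T]$.

\emph{The distance.} Between updates, \eqref{eq:V} and
$k_4\ell\zm\le k_3r_0$ now give:
\[
\dot V\le k_3(r_0d-d^2)\le\frac{k_3}{2}(r_0^2-d^2)
\le\frac{k_3}{2k_2}(k_1r^2-V).
\]
As $x$ does not jump, $e^{k_3t/(2k_2)}\big(k_1r^2-V(x(t))\big)$ is
non-decreasing. It is positive at $t_0$, because
$V(x(t_0))<k_2r_0^2=k_1r^2$. It is thus positive at $T$, and
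$d(x(T))<r$.

Consequently, there is no first time at which $d(x(t))=r$. The solution
stays in the compact set \eqref{eq:claim}, and so it exists for all
$t\ge t_0$.

If $d(x(t_0))=r_0$, move $x(t_0)$ slightly towards a nearest point of
$\mathcal A$ and keep $\zeta(t_0)$. All these perturbed solutions stay in
the compact set \eqref{eq:claim}. By continuous dependence on the initial
state, so does the given one.
\end{proof}

Condition \eqref{eq:cond} can be met for every $\zm>0$. Indeed,
$\|\Gamma_l\|=1$ shows that it follows from:
\begin{equation}\label{eq:feasible}
e^{\|A\|\Delta T}\big(\gamma\zm+\Delta T\|B\|\big)\le\zm.
\end{equation}
For $\gamma=1-\varphi\lambda_2<1$, this holds for all sufficiently small
$\Delta T$, whatever the value of $\mu$.

\subsection{Recovery of the Original Theorem}

Theorem~1 of \cite{voland} uses $\Gamma_g=\vn{\Lambda_g}$ and
$\alpha=k_1k_3/(k_2k_4\ell)$. The sum printed in its equation (49) ends at
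$m-1$, so it equals $\tilde B_{m-1}$ in the present notation, with
$\tilde B_0=0$. Its proof, however, starts from $\tilde B_1=b$. In the
following corollary, (a) is the inequality that the estimates in
\cite{voland} call for, (b) is the stated condition with the index
corrected, and (c) is the condition exactly as printed.

\begin{corollary}\label{c:original}
In the setting of Sec.~\ref{s:model}, let Assumption~\ref{a:V} hold, let
$A$ be invertible, and let $0\le\zm\le\alpha r$. Suppose that
$d(x(t_0))\le r_0$ and $\|\zeta(t_0)\|\le\|\Gamma_g\|\zm$, and that one of
the following conditions holds for all $m=1,\dots,\mu$:
\begin{itemize}
\item[(a)] $\|\Gamma_g\|\|\tilde A_m\|\zm+\|\tilde B_m\|\le\zm$,
\item[(b)] $\|\tilde A_m\|\zm+\|\tilde B_m\|\le\zm$,
\item[(c)] $\|\tilde A_m\|\zm+\|\tilde B_{m-1}\|\le\zm$.
\end{itemize}
In case (c), suppose also that $(\mu,\zm)\ne(1,0)$. Then $d(x(t))\le r$
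for all $t\ge t_0$.
\end{corollary}

\begin{proof}
Since $k_1\le k_2$, one has $\alpha r\le k_3r_0/(k_4\ell)$, and
\eqref{eq:rules} gives $\|\Lambda_g\|\le\|\Gamma_g\|$. Case (a) is thus
Theorem~\ref{t:main} with $\gamma=\|\Gamma_g\|$.

As $A\ge0$ and $A\ne0$, the inequality $e^{A\tau}1_2\ge1_2+\tau A1_2$
gives $\|\tilde A_1\|>1$. Hence (b) and (c) both force $\zm=0$. They then
force $b=0$, by $m=1$ in (b) and by $m=2$ in (c). All $\tilde B_m$ vanish,
and (a) holds.
\end{proof}

Thus (a) is the only one of these conditions that can admit a positive
disagreement bound. Theorem~\ref{t:main} improves on (a) by allowing
$\|\Lambda_g\|$ in place of $\|\Gamma_g\|$, and by enlarging the range of
$\zm$ by the factor $\sqrt{k_2/k_1}$.

\section{EXAMPLE}\label{s:example}

This section shows that $\Gamma_g$ need not be a contraction, and that the
case excluded in Corollary~\ref{c:original} is false. Neither fact is used
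in the proofs above.

Consider a ring of $N=12$ Van der Pol oscillators, with
$f_i(\omega_i)=\kappa_i(\omega_i^2-1)$ and $g_i(\omega_i)=\omega_i$, where
all $\kappa_i>0$ and $\kappa_1\ne\kappa_2$. Let $\mathcal N_1=\{1,2\}$ and
$0<\varphi<1/4$. Then $\lambda_2=2-\sqrt3$, $\lambda_N=4$, and both row
sums of $L_{11}$ equal one. The averaged dynamics is a Van der Pol
oscillator, whose limit cycle is exponentially stable, so
Lemma~\ref{l:V} applies.

The space $\mathcal S$ is spanned by $v=(e_1-e_2)/\sqrt2$, and $Lv=3v+w$
with the unit vector $w=(e_3-e_{12})/\sqrt2\in\mathcal U$. The vector with
entries $\cos(\pi(2j-3)/12)$ lies in $\mathcal U$ and is an eigenvector of
$L$ for $\lambda_2$. Therefore:
\[
\Gamma_g=I_2-\varphi\begin{bmatrix}3&-1\\-1&2-\sqrt3\end{bmatrix}.
\]
The last matrix has determinant $5-3\sqrt3<0$. Hence $\Gamma_g$ has an
eigenvalue larger than one, contrary to \cite[Lemma~5]{voland}. For this
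network even (a) fails for every $\zm>0$. In contrast,
\eqref{eq:feasible} shows that \eqref{eq:cond} holds with
$\gamma=\|\Lambda_g\|$ for small $\Delta T$.

Next, let $\mu=1$ and $\zm=0$, so that (c) reads $0\le0$. Start all
oscillators at a common point $(\chi,s)\in\mathcal A_0$ with
$(\chi^2-1)(s-\chi)\ne0$. The conditions on the initial state hold for
every $r$, but:
\[
\ddot\omega_1(t_0)-\ddot\omega_2(t_0)
=(\kappa_2-\kappa_1)(\chi^2-1)(s-\chi)\ne0.
\]
Thus $x(t)$ leaves $\mathcal A$. Since the trajectory does not depend on
$r$, it leaves $\Omega$ when $r$ is small enough. The summation index in
\cite{voland} therefore has to be corrected in this case.

\section{CONCLUSIONS}\label{s:conclusion}

In the setting of \cite{voland}, the small-talk theorem follows from a
majorant for the disagreement and one linear inequality for the Lyapunov
function. Block norms are needed only between regular updates. Estimating
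the regular update in the Euclidean norm shortens the proof and yields a
condition that sufficiently frequent updates satisfy for every positive
disagreement bound. The condition is sufficient, and no claim is made that
the resulting update intervals are the largest possible.

\section*{APPENDIX}

\subsection{Proof of Lemma~\ref{l:V}}

The function $V$ is the finite-horizon integral from the standard converse
theorem for equilibria \cite[Thm.~4.14]{khalil}. The construction uses one
fact about tubular neighborhoods (see \cite{foote}): near a compact
embedded $C^2$ curve without boundary, the squared distance $d^2$ is
$C^1$, with $\|\nabla(d^2)\|=2d$. A periodic orbit of a $C^1$ vector field
is such a curve.

\begin{proof}
Let $\Psi_t$ be the flow of $F_0$. The plane
$E=\{x:\omega_1=\dots=\omega_N\}$ contains $\mathcal A$, is invariant, and
carries the averaged dynamics. The distance $q$ to $E$ satisfies $q\le d$
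and $q(\Psi_tx)=e^{-t}q(x)$, because every difference $\omega_i-\omega_j$
decays as $e^{-t}$.

By exponential stability of $\mathcal A_0$, there is $\theta\ge\ln2$ such
that $d(\Psi_\theta p)\le d(p)/2$ for all $p\in E$ near $\mathcal A$. Let
$K$ be a Lipschitz constant of $\Psi_\theta$ near $\mathcal A$. The
orthogonal projection $p$ of $x$ onto $E$ has $d(p)\le d(x)$, so
$d(\Psi_\theta x)\le d(x)/2+Kq(x)$. For each fixed $n$ and all $x$ close
enough to $\mathcal A$, iteration gives:
\[
d(\Psi_{n\theta}x)\le2^{-n}(1+2nK)\,d(x).
\]
Fix $n$ such that the factor is at most $1/2$, put $T=n\theta$, and
define:
\[
V(x)=\int_0^Td(\Psi_tx)^2\,dt.
\]
Near $\mathcal A$, the maps $\Psi_t$ with $|t|\le T$ are $C^1$, preserve
$\mathcal A$, and have a common Lipschitz constant $C$. On a sufficiently
thin tube, it follows that $d(x)/C\le d(\Psi_tx)\le Cd(x)$, that $V$ is
$C^1$, and that:
\[
\nabla V(x)^TF_0(x)=d(\Psi_Tx)^2-d(x)^2\le-\tfrac34d(x)^2.
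\]
Thus \eqref{eq:V} holds with $k_1=T/C^2$, $k_2=TC^2$, $k_3=3/4$ and
$k_4=2TC^2$.
\end{proof}

\end{document}
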